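# On the LASSO, Its Dual and the Brownian Sheet

Claude

*Autonomous unpublished manuscript*

**Abstract**

The knots of a piecewise constant spline in $d$ variables can be selected by applying the LASSO to the indicators of all upper orthants. We study this procedure for $d\ge2$, normal errors and a square lattice of $n$ points whose side is a power of two. Its dual constraint leads to the small deviation problem for the Brownian sheet. We prove that minus the logarithm of the probability that the sheet on $[0,1]^d$ stays within $u$ of zero has the conjectured order $u^{-2}\log^{2d-1}(1/u)$ in every dimension $d\ge2$. It follows that the LASSO with a fixed bound $t$ has risk of exact order $n^{-2/3}(\log n)^{(2d-1)/3}$ whenever the $l^1$-norm of the true coefficients is at most a constant smaller than $t$, and that this is the minimax order. If the regression function also has continuous mixed derivatives, then at all but a vanishing fraction of the design points the fit is asymptotically normal with negligible bias. We give a standard error in closed form that yields asymptotically exact confidence intervals at these points.

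KEY WORDS AND PHRASES. Asymptotic Normality, Brownian Sheet, Dual Problem, Hardy–Krause Variation, Highly Adaptive LASSO, Knot Selection, Minimax Risk, Small Ball Probability.

## 1 Introduction

Suppose that responses $y(x)=f(x)+\sigma z(x)$ are observed at the $n=N^d$ points of the lattice $G=\{0,1/N,\ldots,(N-1)/N\}^d$, where $d\ge2$, $N=2^J$, $\sigma>0$ and the $z(x)$ are independent standard normal variables. To each candidate knot $\tau\in G$ attach the regressor $\psi_\tau(x)=I(x_1\ge\tau_1,\ldots,x_d\ge\tau_d)$. The LASSO of Tibshirani (1996) selects knots by solving

$$\underset{\beta}{\text{minimise}}\qquad \tfrac12\sum_{x\in G}\Big(y(x)-\sum_{\tau\in G}\beta_\tau\psi_\tau(x)\Big)^2 \tag{1.1a}$$

$$\text{subject to}\qquad \sum_{\tau\in G}|\beta_\tau|\le t. \tag{1.1b}$$

We write $\hat f$ for the fitted function and keep $t>0$ fixed as $n\to\infty$.

Osborne *et al.* (2000), who were led to the LASSO by knot selection in one variable, derived the dual of such problems and used it to propose a covariance estimate. They also questioned whether standard errors are a suitable summary for an estimator that can be far from normal. In one variable this doubt extends to the fitted values: the limit law found by Mammen and van de Geer (1997) for piecewise constant fits is the non-normal law of isotonic regression. Further pointwise results are given by Chatterjee (2026) in one variable and, for a different penalty, by Zhang (2026) in two.

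In several variables, (1.1) is the lattice form of the *highly adaptive LASSO* (Benkeser and van der Laan, 2016). Up to the treatment of the intercept, (1.1b) bounds the Hardy–Krause variation of the fit. Fang *et al.* (2021) bound the risk by a multiple of

$$\rho=n^{-2/3}(\log n)^{(2d-1)/3}, \tag{1.2}$$

but for $d\ge3$ their minimax lower bound has the smaller logarithmic exponent $(2d-2)/3$. Pointwise normality is studied by van der Laan (2023) for splines of higher degree, under conditions on the selected working model.

The gap in the exponent reflects an older problem (Kuelbs and Li, 1993; Blei *et al.*, 2007). If $W$ is the Brownian sheet on $[0,1]^d$, it has been conjectured that

$$-\log\Pr\{\sup|W|\le u\}\asymp u^{-2}\log^{2d-1}(1/u),\qquad u\to0. \tag{1.3}$$

Talagrand (1994) settled the case $d=2$, and Dunker *et al.* (1999) proved the upper bound in (1.3) for every $d$. For $d\ge3$, the best published lower bound known to us has exponent $2d-2+\vartheta$ for a small $\vartheta=\vartheta(d)>0$ (Bilyk and Lacey, 2008; Bilyk *et al.*, 2008).

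Here we prove (1.3) for every $d\ge2$. We deduce that $\rho$ is the exact order of the minimax risk, and of the risk of the LASSO when the true coefficients have $l^1$-norm at most $t_1<t$. If $f$ also has continuous mixed derivatives, we show that $\{\hat f(x)-f(x)\}/\hat s(x)$ is asymptotically standard normal outside a vanishing fraction of the design points, for an explicit $\hat s(x)$. The proofs of (1.3) and of normality both rest on the fact that projection onto a convex set is a contraction.

Section 2 collects the consequences of duality that we need. Section 3 proves (1.3) and determines the risk. The normal approximation is given in Section 4 and the standard errors in Section 5. The bias is treated in the appendix.

## 2 Convex duality and knot selection

For functions on $G$ let $\langle g,h\rangle=n^{-1}\sum_x g(x)h(x)$, with norm $\|\cdot\|$ and unit ball $\mathbb B$. For $B\subset G$, let $|B|$ be the fraction of design points in $B$. The model is $y=f+\epsilon\xi$, where $\epsilon=\sigma/\sqrt n$ and $\xi=\sqrt n\,z$ is a standard normal vector for this inner product.

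Every $g$ has a unique expansion $\sum\beta_\tau\psi_\tau$. Define the dual pair of norms

$$V(g)=\sum_\tau|\beta_\tau|,\qquad V^*(g)=\max_\tau|\langle g,\psi_\tau\rangle|.$$

Then $\hat f$ is the projection of $y$ onto $\{V\le t\}$. The indicator of a rectangle has $V\le2^d$. Positive constants $c$ and $C$ may depend on $d,\sigma,t$ and $t_1$, and $n$ is always taken sufficiently large.

Put $e=\hat f-f$, $r=y-\hat f=\epsilon\xi-e$ and $Q(\xi,g)=\epsilon\langle\xi,g\rangle-\frac12\|g\|^2$. Up to our normalisation, $\lambda=V^*(r)$ is the Lagrange multiplier of Osborne *et al.* (2000).

**Lemma 2.1 (Duality).** *For every function $g$,*

$$\|e\|^2+\{t-V(f)\}\lambda\le\epsilon\langle\xi,e\rangle, \tag{2.1}$$

$$\tfrac12\|g-e\|^2\le Q(\xi,e)-Q(\xi,g)+\lambda\{V(f+g)-t\}. \tag{2.2}$$

*Proof.* The projection $\hat f$ maximises $\langle r,\cdot\rangle$ over $\{V\le t\}$, so $\langle r,\hat f\rangle=t\lambda$. Hence $\langle r,g-e\rangle\le\lambda\{V(f+g)-t\}$. Taking $g=0$ gives (2.1). The identity $Q(\xi,g)=Q(\xi,e)+\langle r,g-e\rangle-\frac12\|g-e\|^2$ gives (2.2). □

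We shall use four standard facts about a standard normal vector.

(G1) $\operatorname{Var}F(\xi)\le E\|\nabla F\|^2$. If $F$ is $L$-Lipschitz, then $E\exp\{\theta(F-EF)\}\le\exp(\theta^2L^2/2)$ (Boucheron *et al.*, 2013). In particular, the distance from $\xi$ to a set $K$ has variance at most one and mean at most $\{-2\log\Pr(\xi\in K)\}^{1/2}$.

(G2) If $K$ is convex and symmetric, then
$$\exp(-\|h\|^2/2)\Pr(\xi\in K)\le\Pr(\xi\in K+h)\le\Pr(\xi\in K).$$
The probability of $K$ under a centred normal law does not increase when the covariance increases (Anderson, 1955; Kuelbs and Li, 1993).

(G3) For a Lipschitz vector field $F$, the variable $\langle\xi,F\rangle-\operatorname{div}F$ has mean zero and variance $E\|F\|^2+E\operatorname{tr}\{(\nabla F)^2\}$ (Stein, 1981; Bellec and Zhang, 2021).

(G4) Let $\xi_s=s\xi+(1-s^2)^{1/2}\xi'$, with $\xi'$ an independent copy of $\xi$. For functions with square integrable gradients, $\operatorname{Cov}(F_1,F_2)=\int_0^1E\langle\nabla F_1(\xi),\nabla F_2(\xi_s)\rangle\,ds$ (Houdré *et al.*, 1998).

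For almost every $y$, the derivative $P$ of the map $y\mapsto\hat f$ is the orthogonal projection onto the linear space parallel to the smallest face of $\{V\le t\}$ containing $\hat f$ (Tibshirani and Taylor, 2012). When (1.1b) is active, this space consists of the combinations $\sum\gamma_\tau\psi_\tau$ of the selected regressors with $\sum\operatorname{sign}(\hat\beta_\tau)\gamma_\tau=0$. For a fixed orthogonal projection $\Pi$, define

$$\Lambda(\Pi)=\epsilon^2E\operatorname{tr}(\Pi P).$$

This is monotone in $\Pi$ and additive over orthogonal ranges.

**Lemma 2.2.** *For every $f$,*

$$E\|\Pi(\hat f-E\hat f)\|^2\le\Lambda(\Pi)=\epsilon E\langle\Pi\xi,e\rangle\le\min\Big\{\epsilon^2\operatorname{rank}\Pi,\ C\epsilon J^{1/2}\max_\tau\|\Pi\psi_\tau\|\Big\}.$$

*Proof.* The first inequality follows from (G1) and the equality from (G3). The rank bound is immediate. Finally, $E\langle\Pi\xi,e\rangle=E\langle\Pi\xi,\hat f\rangle\le tEV^*(\Pi\xi)$, and $V^*(\Pi\xi)$ is the largest absolute value of $n$ normal variables with standard deviations $\|\Pi\psi_\tau\|$. □

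We apply this to the orthonormal tensor Haar basis. A basis function has a *shape* $j\in\{-1,0,\ldots,J-1\}^d$. Its $i$th factor is constant if $j_i=-1$, and otherwise is a Haar function on a dyadic interval of length $2^{-j_i}$. Its *weight* is $|j|=\sum j_i^+$, where $j_i^+=\max(j_i,0)$.

The supports of the $2^{|j|}$ functions $h$ of shape $j$ partition $G$, and $|h|=2^{|j|/2}$ on the support. For given $\tau$, at most one of these functions has $\langle h,\psi_\tau\rangle\ne0$, and $|\langle h,\psi_\tau\rangle|\le2^{-|j|/2}$.

Choose integers $q_0$ and $q$ with $2^{q_0}\asymp n^{1/3}J^{(2-d)/3}$ and $2^{q-q_0}\asymp J^{1/4}$. Then

$$\epsilon^22^{q_0}J^{d-1}\asymp\epsilon J^{d/2}2^{-q_0/2}\asymp\rho. \tag{2.3}$$

Put $b=2\lceil\sqrt J\rceil$ and $\delta=2^{-b}$. The dyadic cubes of side $\delta$ will be called *cells*. A cell $B$ has $|B|=n^{-o(1)}$.

**Lemma 2.3.** *Uniformly in $f$, we have $\Lambda(\mathrm{Id})\le C\rho$, and $\Lambda(\Pi)=o(\rho)$ if $\Pi$ projects onto the span of any of the following:*

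*(a) the Haar functions of weight greater than $q$;*

*(b) the Haar functions with $\min_i j_i<b$;*

*(c) the functions supported in a slab $\{x_i\in I\}$, where $I$ is dyadic of length $\sqrt\delta$.*

*Proof.* Take a collection of shapes with at most $\kappa J^{d-1}$ members of each weight. Use the first bound of Lemma 2.2 for weights up to $q_0$ and the second for the rest. By (2.3), this gives $\Lambda\le C\rho(\kappa+\sqrt\kappa)$. For all shapes $\kappa\le C$, and in (b) we have $\kappa\le Cb/J$. In (a) the second bound gives $C\rho J^{-1/8}$.

In (c), the functions that are constant in $x_i$ on $I$ lie in the space (b). Their orthogonal complement within the slab is spanned by the Haar functions supported there. Those of weight at most $q$ number at most $C\sqrt\delta\,2^qJ^{d-1}$ and so contribute at most $C\rho\sqrt\delta J^{1/4}$. The others lie in the space (a). □

Taking expectations in (2.1), we recover the known upper bound on the risk, together with a bound on the multiplier:

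$$E\|e\|^2+\{t-V(f)\}E\lambda\le C\rho. \tag{2.4}$$

## 3 The size of the dual feasible region

By (2.4), the residual typically lies in a small ball of the norm $V^*$. A lower bound on the risk will follow once we show that white noise is far from such a ball. The constants in Sections 3.1 and 3.2 depend only on $d$.

### 3.1 Bounded trigonometric polynomials

Regard $G$ as a group under addition modulo one. For an integer $p$ with $dJ/4\le p\le dJ/2$, let $\mathcal E$ be the space of real functions on $G$ whose frequencies lie in

$$\bigcup_j\ \{k\in\mathbb Z^d:\ 2^{j_i-1}\le|k_i|<2^{j_i},\ i=1,\ldots,d\},$$

the union being over $j\in\{1,\ldots,J-1\}^d$ with $\sum j_i=p$. Each block has $2^p$ frequencies, so $M=\dim\mathcal E\asymp2^pJ^{d-1}$. Let $\zeta$ be a standard normal vector in $\mathcal E$.

**Theorem 3.1.** *There is an $\alpha=\alpha(d)>0$ such that, for all large $J$,*

$$\Pr\{\|\zeta\|_\infty\le\alpha\sqrt{JM}\}\le\exp(-\alpha M).$$

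The proof uses the Haar coefficients along a single line. For $g\in\mathcal E$ put $g^\circ=g(\cdot,0,\ldots,0)$, which has average zero. For a dyadic interval $I$ of length $2^{-l}$, where $0\le l<J$ is its *level*, let $Y_I(g)$ be half the difference between the averages of $g^\circ$ on the left and right halves of $I$. Passing from $I$ to one of its halves changes the average by $\pm Y_I(g)$.

**Lemma 3.2.** *There is an $A=A(d)$ for which the following hold:*

*(a) $\sum_IY_I(g)^2\le A(M/J)\|g\|^2$ for all $g\in\mathcal E$.*

*(b) If $g$ is a random element of $\mathcal E$ whose law is translation invariant, then the law of $Y_I(g)$ depends only on the level of $I$. Writing $Y_l(g)$ for a representative of level $l$, we have $\sum_lEY_l(g)^2=E\|g\|^2$.*

*Proof.* (a): Let $a_k$ be the Fourier coefficients of $g^\circ$. For $I$ of level $l$, $2Y_I$ is the average of $g^\circ(x)-g^\circ(x+2^{-l-1})$ over the left half of $I$. The Cauchy–Schwarz inequality and Parseval's identity give

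$$\sum_{I\text{ of level }l}Y_I(g)^2\le2^{l+1}\sum_k|a_k|^2\sin^2(\pi k2^{-l-1}).$$

The sum over $l$ is at most $C\sum_k|k||a_k|^2$. Now $a_k$ is the sum of the Fourier coefficients of $g$ whose first frequency is $k$, and there are at most $J^{d-2}2^p/|k|$ of these. Another use of Cauchy–Schwarz gives $\sum_k|k||a_k|^2\le J^{d-2}2^p\|g\|^2$.

(b): Intervals of the same level are translates of one another. The mean square of $g^\circ$ equals $\sum_I|I|\,Y_I(g)^2$, and its expectation is $Eg(0)^2=E\|g\|^2$. □

*Proof of Theorem 3.1.* Define $c_1$ by $3c_1=\{2/(\pi A)\}^{1/2}$. Fix an integer $k\ge2$ with $2\sqrt A\,2^{-k/2}\le c_1/(2k)$, and then fix $0<\alpha<\min\{c_1^2/3,\ c_1/(2k)\}$.

Let $K=\{g\in\mathcal E:\|g\|_\infty\le\alpha\sqrt{JM}\}$ and suppose that $\Pr(\zeta\in K)>\exp(-\alpha M)$. Let $\zeta^*$ be the projection of $\zeta$ onto $K$. This is a 1-Lipschitz function of $\zeta$ that commutes with translations, so Lemma 3.2(b) applies to $\zeta$, $\zeta^*$ and $\zeta-\zeta^*$. By (G1),

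$$E\|\zeta-\zeta^*\|^2\le2\alpha M+1\le3\alpha M.$$

We first show that the coefficients of $\zeta^*$ are large in expectation. The normal variables $Y_l(\zeta)$ have variances at most $AM/J$, and these variances sum to $M$. Hence $\sum_lE|Y_l(\zeta)|\ge3c_1\sqrt{JM}$. On the other hand,

$$\sum_lE|Y_l(\zeta-\zeta^*)|\le(3\alpha JM)^{1/2}\le c_1\sqrt{JM}.$$

Thus the numbers $m_l=E|Y_l(\zeta^*)|$ sum to at least $2c_1\sqrt{JM}$.

By translation invariance $EY_l(\zeta^*)=0$, so (G1) and Lemma 3.2(a) give $m_l\le(AM/J)^{1/2}$. For large $J$, the levels below $k$ therefore contribute at most $c_1\sqrt{JM}$. It follows that some residue class $\mathcal L$ modulo $k$ within $\{k,\ldots,J-1\}$ satisfies

$$\sum_{l\in\mathcal L}m_l\ge(c_1/k)\sqrt{JM}. \tag{3.1}$$

Next we show that local averages of these coefficients are large at all points of the line simultaneously. For each of its $N$ points $x$, let $I_l(x)$ be the interval of level $l$ containing $x$, and put

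$$F_x=\sum_{l\in\mathcal L}\ 2^{-(k-1)}\sum_{\substack{I\text{ of level }l\\ I\subset I_{l-k+1}(x)}}|Y_I(\zeta^*)|.$$

The expectation of $F_x$ is the left side of (3.1). The squares of the weights in $F_x$ sum to at most $J2^{1-k}$. By Lemma 3.2(a), $F_x$ is a Lipschitz function of $\zeta$ with constant $(AM2^{1-k})^{1/2}$. Hence (G1) gives

$$E\min_xF_x\ge\frac{c_1}{k}\sqrt{JM}-(2\log N)^{1/2}(AM2^{1-k})^{1/2}\ge\frac{c_1}{2k}\sqrt{JM}. \tag{3.2}$$

Finally, hold $\zeta$ fixed and descend from $[0,1)$ to a single point $X$ by repeated halving. From an interval whose level is in $\mathcal L$, move to a half on which $(\zeta^*)^\circ$ has the larger average. At every other level toss a fair coin.

A coin toss changes the current average by zero in expectation, while the move at $l\in\mathcal L$ adds $|Y_{I_l(X)}(\zeta^*)|$. The $k-1$ moves leading from level $l-k+1$ to level $l$ are all coin tosses. Given $I_{l-k+1}(X)$, the interval $I_l(X)$ is therefore uniform among its $2^{k-1}$ possible values. Averaging over the coins, we obtain

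$$\|\zeta^*\|_\infty\ge E_{\rm coins}(\zeta^*)^\circ(X)=E_{\rm coins}F_X\ge\min_xF_x.$$

Since $\zeta^*\in K$, (3.2) implies $\alpha\ge c_1/(2k)$, a contradiction. □

**Remark 3.3: Relation to earlier arguments.** For $d=2$, a volume estimate of this kind is due to Kashin and Temlyakov (2003). The earlier sharp or improved bounds in (1.3) rest on inequalities valid for every choice of coefficients (Talagrand, 1994; Temlyakov, 1995; Bilyk *et al.*, 2008). A descent through successive scales of one coordinate appears in Bilyk *et al.* (2010). For an arbitrary function, a descent may enter a region where all further coefficients are small. Here this is excluded by (3.2), because the function is a contraction of a normal vector. We prove nothing about the deterministic small ball inequality or about discrepancy.

### 3.2 Small deviations

Let $\phi(u)=-\log\Pr\{V^*(\xi)\le u\}$. After reflection of the axes, the variables $\langle\xi,\psi_\tau\rangle$ have the law of the Brownian sheet on $\{1/N,\ldots,1\}^d$. Thus $\phi(u)$ is at most the left side of (1.3).

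**Theorem 3.4 (Small Deviations).** *Let $d\ge2$. Then $\phi(u)\asymp u^{-2}J^{2d-1}$, uniformly for $n^{-1/5}\le u\le n^{-1/7}$, and (1.3) holds.*

*Proof.* Dunker *et al.* (1999) bound the left side of (1.3) by $Cu^{-2}\log^{2d-1}(1/u)$ for small $u$. This gives both upper bounds.

For the lower bound, let $S(x)$ be the product of the fractional parts of $x_1,\ldots,x_d$, and put $Z(x)=\langle\xi,S(x-\cdot)\rangle$. Since $V\{S(x-\cdot)\}\le3^d$, we have $\|Z\|_\infty\le3^dV^*(\xi)$.

At a frequency $0<|k|<N/2$, the discrete Fourier coefficient of the fractional part has modulus $\{2N|\sin(\pi k/N)|\}^{-1}\ge(2\pi|k|)^{-1}$. The covariance of the stationary field $Z$ therefore dominates that of $(2\pi)^{-d}2^{-p}\zeta$. By (G2),

$$\Pr\{V^*(\xi)\le u\}\le\Pr\{\|\zeta\|_\infty\le(6\pi)^d2^pu\}.$$

Take the largest $p$ with $2^p\le cu^{-2}J^d$. For $u$ in the stated range, $dJ/4\le p\le dJ/2$. If $c$ is small, then $(6\pi)^d2^pu\le\alpha\sqrt{JM}$, and Theorem 3.1 gives $\phi(u)\ge\alpha M\asymp u^{-2}J^{2d-1}$.

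Given a small $u$, choose $J$ with $u^{-5}\le2^{dJ}\le u^{-7}$. The lower bound in (1.3) follows. □

### 3.3 The risk

Let $K_u=\{V^*\le u\}$, and let $H^*(w)$ be the logarithm of the number of translates of $K_w$ needed to cover $\mathbb B$. The next lemma is the argument of Kuelbs and Li (1993).

**Lemma 3.5.** *For $u,s>0$:*

*(a) $H^*(u/s)\le s^2/2+\phi(u/2)$.*

*(b) If $\Pr(\xi\in K_u+s\mathbb B)\ge\frac12$, then $\phi(2u)\le\log2+H^*(u/s)$. The hypothesis holds if $s\ge\{2\phi(u)\}^{1/2}+2$.*

*Proof.* (a): Take a maximal subset of $s\mathbb B$ whose points are more than $u$ apart in $V^*$. The translates of $K_u$ by these points cover $s\mathbb B$. The translates of $K_{u/2}$ are disjoint, and by (G2) each has probability at least $\exp\{-s^2/2-\phi(u/2)\}$.

(b): The set $K_u+s\mathbb B$ is covered by $\exp H^*(u/s)$ translates of $K_{2u}$, each of probability at most $\exp\{-\phi(2u)\}$. The last assertion follows from (G1). □

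**Theorem 3.6 (Exact Order of the Risk).** *Let $d\ge2$ and $0\le t_1<t$.*

*(a) Uniformly over $V(f)\le t_1$, we have $E\|\hat f-f\|^2\asymp\rho$, and $E\|e1_B\|^2\ge c\rho|B|$ for every cell $B$.*

*(b) The minimax risk $\inf_{\tilde f}\sup_{V(f)\le t}E\|\tilde f-f\|^2$ is of order $\rho$, and the LASSO attains this order.*

*Proof.* The upper bounds follow from (2.4).

(a): Let $B$ be a cell or all of $G$. It is a lattice of the same type with $n^{1-o(1)}$ points, and we give it its own normalised inner product. Its standard normal vector is the restriction of $|B|^{1/2}\xi=|B|^{1/2}(r+e)/\epsilon$. The term in $e$ has norm $\|e1_B\|/\epsilon$. Since $1_B\psi_\tau$ is the indicator of a rectangle, the term in $r$ has dual norm at most $2^d\lambda/(\epsilon|B|^{1/2})$.

By (2.4) and Markov's inequality, the hypothesis of Lemma 3.5(b) holds on $B$ with

$$u=\frac{C\rho}{\epsilon|B|^{1/2}}=n^{-1/6+o(1)},\qquad s^2=\frac{4E\|e1_B\|^2}{\epsilon^2}.$$

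Combine it with Lemma 3.5(a) for the pair $(au,as)$:

$$\phi(2u)\le\log2+a^2s^2/2+\phi(au/2).$$

For a large constant $a$, Theorem 3.4 now yields $s^2\ge cu^{-2}J^{2d-1}$. As $\rho^3\asymp\epsilon^4J^{2d-1}$, this says that $E\|e1_B\|^2\ge c\rho|B|$.

(b): Take $s=Cu^{-1}J^{d-1/2}$ in Lemma 3.5. Theorem 3.4 shows that $H^*(w)\asymp w^{-1}J^{d-1/2}$ for $w=n^{-1/3+o(1)}$, with constants depending only on $d$. Let $H(w)$ be the logarithm of the number of balls of radius $w$ needed to cover $\{V\le1\}$. The duality theorem of Artstein *et al.* (2004) states that $H(w)\le CH^*(cw)$ and $H^*(w)\le CH(cw)$, with universal constants. Hence $H$ has the same order as $H^*$.

We finish as in Yang and Barron (1999). For a constant $\kappa>0$, put the uniform prior on a maximal $\kappa\sqrt\rho$-separated subset of $\{V\le t\}$. The logarithm of its size is at least $c\kappa^{-1}\rho^{-1/2}J^{d-1/2}$. The mutual information between $f$ and $y$ is at most

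$$H(\sqrt\rho/t)+\rho/(2\epsilon^2)\le C\rho^{-1/2}J^{d-1/2}.$$

For small $\kappa$, Fano's inequality gives risk at least $\kappa^2\rho/8$. □

## 4 Normal approximation of fitted values

By Lemma 2.3, the fluctuations of the fit are carried by Haar functions of weight at most $q$. When $d\ge2$, many shapes share each weight. Rectangles of equal volume and very different shapes cross one another, so that each meets many of the other kind. Since the fit is a contraction, one coefficient cannot depend strongly on all the coefficients that it meets. At a typical point, the fit is therefore a sum of many weakly dependent terms.

Write $s^2(x)=\operatorname{Var}\hat f(x)$.

**Theorem 4.1.** *Let $d\ge2$. There are numbers $\gamma(x)\ge0$, whose average over $G$ tends to zero uniformly in $f$, such that for all real $\theta$*

$$\Big|E\exp\Big\{i\theta\,\frac{\hat f(x)-E\hat f(x)}{\sqrt\rho}\Big\}-\exp\Big\{-\frac{\theta^2s^2(x)}{2\rho}\Big\}\Big|\le(1+|\theta|^3)\gamma(x).$$

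For each shape with $|j|\le q$, let $h$ be the Haar function of that shape whose support contains $x$, and put

$$T_j=\rho^{-1/2}\langle\hat f-E\hat f,h\rangle h(x).$$

Let $\Delta(j,k)=\sum_i|j_i^+-k_i^+|$.

**Lemma 4.2.** *There are numbers $\Gamma_{jk}(x)\ge0$, with average over $x$ at most $2^{-\Delta(j,k)/4}$, such that for smooth functions $F_1,F_2$ of the vector $(T_j)$ with the norms below finite,*

$$|EF_1F_2-EF_1EF_2|\le\sum_{j,k}(E|\partial_jF_1|^2)^{1/2}\,\|\partial_kF_2\|_\infty\,\Gamma_{jk}(x).$$

*Proof.* For Haar functions $h,h'$ define $\Gamma(h,h')\ge0$ by

$$\Gamma(h,h')^2=\int_0^1E\langle P(\xi)h,P(\xi_s)h'\rangle^2\,ds.$$

Since $P$ is a contraction, $\sum_{h'}\Gamma(h,h')^2\le1$. The gradient of $T_j$ with respect to $\xi$ is $\epsilon\rho^{-1/2}h(x)Ph$. By (G4) and Cauchy–Schwarz, the inequality holds with

$$\Gamma_{jk}(x)=\epsilon^2\rho^{-1}\Gamma(h,h')\,|h(x)h'(x)|,$$

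where $h,h'$ are the functions of shapes $j,k$ whose supports contain $x$.

Write $\Delta=\Delta(j,k)$. The pairs of these shapes with intersecting supports number $2^{(|j|+|k|+\Delta)/2}\le2^{q+\Delta/2}$, and each has $\langle|h|,|h'|\rangle=2^{-\Delta/2}$. The sum of $\Gamma(h,h')^2$ over them is at most $2^q$, so the sum of $\Gamma(h,h')$ is at most $2^{q+\Delta/4}$. The average of $\Gamma_{jk}(x)$ is thus at most $\epsilon^2\rho^{-1}2^{q-\Delta/4}$. By (2.3), $\epsilon^22^q\le\rho$ for large $n$. □

*Proof of Theorem 4.1.* We use the local dependence expansion of Barbour *et al.* (1989), applied to the characteristic function as in Tikhomirov (1980). Put $\ell=\lceil16d\log_2J\rceil$ and

$$T=\sum_jT_j,\qquad A_j=\sum_{\Delta(j,k)\le\ell}T_k,\qquad B_j=\sum_{\Delta(j,k)\le2\ell}T_k,\qquad R(x)=\sum_{\Delta(j,k)>\ell}\Gamma_{jk}(x),$$

the last sum being over pairs $(j,k)$. By Lemma 4.2, the average of $R(x)$ is at most $CJ^{-2d}$.

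Let $a=\epsilon2^{q/2}\rho^{-1/2}\asymp J^{1/8-(d-1)/2}$. By (G1), the $L^3$-norm of $T_j$ is at most $Ca2^{(|j|-q)/2}$, and these bounds sum to at most $CaJ^{d-1}$. The $L^3$-norms of $A_j$ and $B_j$ are at most $C\ell^da=o(1)$.

Let $g(w)=\exp(i\theta w)$ and $v=ET^2$. Taylor's theorem gives

$$T_jg(T)=T_jg(T-A_j)+T_jA_jg'(T-B_j)+O\{\theta^2|T_jA_j|(|A_j|+|B_j|)\}.$$

The shapes in $T_jA_j$ are at distance more than $\ell$ from those in $T-B_j$. Since $ET_j=0$, Lemma 4.2 yields

$$\sum_j|ET_jg(T-A_j)|\le|\theta|R(x),\qquad\Big|v-\sum_jET_j A_j\Big|\le R(x),$$

$$|E\{T_jA_jg'(T-B_j)\}-E(T_jA_j)\,Eg'(T-B_j)|\le C\theta^2R(x).$$

Also $|Eg'(T-B_j)-Eg'(T)|\le\theta^2E|B_j|$. Summing over $j$ and using Hölder's inequality, we find

$$|E\{Tg(T)\}-vEg'(T)|\le C(1+\theta^2)\gamma_1(x),\qquad\gamma_1(x)=\ell^{2d}a^3J^{d-1}+J^dR(x).$$

Because $d\ge2$, we have $a^3J^{d-1}\le CJ^{-1/8}$, so the average of $\gamma_1$ tends to zero.

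For $\chi(\theta)=E\exp(i\theta T)$, the left side above is $|\chi'(\theta)+\theta v\chi(\theta)|$. Integration gives

$$|\chi(\theta)-\exp(-\theta^2v/2)|\le C(1+|\theta|^3)\gamma_1(x).$$

Let $\gamma_2(x)$ be the standard deviation of $\rho^{-1/2}\hat f(x)-T$. Its average tends to zero by Lemmas 2.2 and 2.3(a). Restoring this remainder changes each of the two characteristic functions by at most $|\theta|\gamma_2(x)$. Take $\gamma=C(\gamma_1+\gamma_2)$. □

## 5 Standard errors of fitted values

For $A\subset\{1,\ldots,d\}$, let $\partial_A$ denote differentiation once in each coordinate of $A$. From now on $f$ is a fixed function on $[0,1]^d$, and we assume that every $\partial_Af$ is continuous and that

$$|f(0)|+\sum_{A\ne\emptyset}\int_{[0,1]^A}|\partial_Af(x_A,0)|\,dx_A<t. \tag{5.1}$$

The coefficient of $\psi_\tau$ in $f$ is a mixed difference in the coordinates $A=\{i:\tau_i>0\}$. Hence, uniformly in $\tau$,

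$$\beta_\tau=N^{-\#A}\{\partial_Af(\tau)+o(1)\}. \tag{5.2}$$

In particular, $V(f)$ converges to the left side of (5.1), so (2.4) and Theorem 3.6(a) apply.

Stein's unbiased risk estimate has an error of order $n^{-1/2}$, which swamps $\rho$. Its restriction to a suitable subspace is much more accurate. For a cell $B$, let $\Pi_B$ project onto the Haar functions whose supports lie in $B$ and contain at least $\sqrt n$ design points. Let $p_B=\operatorname{rank}\Pi_B$ and $\hat\sigma^2=\|r\|^2$. For $x\in B$ define

$$\hat s^2(x)=\frac1{|B|}\Big[\|\Pi_Br\|^2+\frac{\hat\sigma^2}{n}\{2\operatorname{tr}(\Pi_BP)-p_B\}\Big]_+. \tag{5.3}$$

This requires only the residuals, the selected knots and the signs of their coefficients.

**Theorem 5.1 (Normality and Standard Errors).** *Let $d\ge2$, and let $f$ have continuous mixed derivatives and satisfy (5.1). There are non-random sets $G'_n\subset G$ with $|G'_n|\to1$ such that, for every sequence $x_n\in G'_n$:*

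*(a) $s^2(x_n)\ge c\rho$ for large $n$, and $\{E\hat f(x_n)-f(x_n)\}/s(x_n)\to0$.*

*(b) $\hat s(x_n)/s(x_n)\to1$ in probability.*

*(c) $\{\hat f(x_n)-f(x_n)\}/\hat s(x_n)$ converges in distribution to $N(0,1)$.*

*Proof.* Let $\mu=Ee$, let a bar denote averaging over each cell, and put $G^\circ=G\cap[0,1-2\sqrt\delta)^d$. This is a union of cells with $|G^\circ|\to1$. Lemma A.1 shows that

$$\|\mu1_{G^\circ}\|^2+\|(s-\bar s)1_{G^\circ}\|^2=o(\rho). \tag{5.4}$$

For $x$ in the cell $B$, define

$$w(x)=E\|e1_B\|^2/|B|,\qquad v(x)=E\|\Pi_Be\|^2/|B|.$$

Then $w\ge c\rho$ by Theorem 3.6(a). Since $w=\bar s^{\,2}+\overline{(s-\bar s)^2}+\overline{\mu^2}$ and $\|s\|^2\le C\rho$, it follows from (5.4) that the average of $|s^2-w|$ over $G^\circ$ is $o(\rho)$.

Also $w\ge v$. Every Haar function omitted from all the $\Pi_B$ is covered by Lemma 2.3(a) or (b). By Lemma 2.2,

$$\langle w-v,1_{G^\circ}\rangle\le\|\mu1_{G^\circ}\|^2+\Lambda\Big(\mathrm{Id}-\sum_B\Pi_B\Big)=o(\rho).$$

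Markov's inequality now gives sets $G'_n$ with $|G'_n|\to1$ on which

$$\gamma+(\mu^2+|s^2-w|+|v-w|)/\rho\to0$$

uniformly. This proves (a). Theorem 4.1, evaluated at the bounded argument $\theta\sqrt\rho/s(x_n)$, then shows that $e(x_n)/s(x_n)$ is asymptotically standard normal.

It remains to prove (b). First use $\sigma^2$ in place of $\hat\sigma^2$. The bracket in (5.3), less $E\|\Pi_Be\|^2$, is then

$$\epsilon^2(\|\Pi_B\xi\|^2-p_B)-2\{\epsilon\langle\xi,\Pi_Be\rangle-\epsilon^2\operatorname{tr}(\Pi_BP)\}+(\|\Pi_Be\|^2-E\|\Pi_Be\|^2).$$

By (G1), (G3) and (2.4), its mean square is at most $C(\epsilon^4p_B+\epsilon^2\rho)$. Since $p_B\le Cn^{1/2}J^{d-1}$, its root mean square is at most $n^{-3/4+o(1)}=o(\rho|B|)$.

Finally, $\hat\sigma^2=\epsilon^2\|\xi\|^2-2\epsilon\langle\xi,e\rangle+\|e\|^2$, so (2.1) and Lemma 2.3 give $E|\hat\sigma^2-\sigma^2|\le Cn^{-1/2}$. Estimating $\sigma^2$ therefore changes the bracket by at most $n^{-1+o(1)}$ in mean. Thus $E|\hat s^2(x)-v(x)|=o(\rho)$ uniformly in $x$, and (b) and (c) follow. □

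**Remark 5.2: Comparison with the sandwich formula.** The design matrix of (1.1) is square and invertible. The covariance estimate (4.2) of Osborne *et al.* (2000) then assigns to the fitted values a matrix of the form $\hat\sigma^2(\mathbf I+\kappa\mathbf r\mathbf r^T)^{-2}$ with $\kappa>0$. Its average diagonal entry is at least $(1-1/n)\hat\sigma^2$, whereas the true average variance is of order $\rho$. Standard errors are thus a valid summary in this problem, but that formula does not estimate them.

**Remark 5.3: Scope.** By Theorem 5.1, the intervals $\hat f(x)\pm1.96\,\hat s(x)$ have asymptotic coverage 95% on $G'_n$, with no debiasing and no loss in the order of the risk. The theorem does not say that a prescribed point belongs to $G'_n$, nor does it give simultaneous bands. The error bounds in the proof decrease only logarithmically. Random designs, non-normal errors, splines of higher degree and a data-dependent $t$ are not covered.

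## A Bias of the fitted values

We show that shifting the noise nearly shifts the error. The bias and variance must then vary slowly, and a slowly varying bias is controlled by the dual constraint.

**Lemma A.1.** *Under the assumptions of Theorem 5.1, (5.4) holds.*

*Proof.* Write $x=(x_1,x')$. Let $a(x_1)$ be the average of $Ee(x_1,x')^2$ over $x'$, so that $N^{-1}\sum a(x_1)\le C\rho$. The sum of $\{N(1-x_1)\}^{-1}$ over lattice values with $\delta\le1-x_1\le\sqrt\delta$ is at least $\frac12\log(1/\delta)$. Hence one of these values, $x_*$, satisfies

$$(1-x_*)a(x_*)\le C\rho/b. \tag{A.1}$$

For a multiple $\omega\in[0,\delta]$ of $1/N$, define

$$(Ug)(x)=g(\min(x_1+\omega,x_*),x').$$

The operator $U$ maps each regressor to a regressor or to zero, so $V(U\hat f)\le t$.

On the coefficients of $f$, it deletes those with $\tau_1>x_*$, moves those with $0<\tau_1\le\omega$ to $\tau_1=0$, and shifts the remaining ones with $\tau_1>0$ by $\omega$. By (5.2), the first two groups have total mass $O(\sqrt\delta)$. By (5.2) and uniform continuity, the shift changes the coefficients by $o(1)$ in $l^1$. Thus $V(f-Uf)=o(1)$ uniformly in $\omega$, and

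$$V(f+Ue)\le V(U\hat f)+V(f-Uf)\le t+o(1), \tag{A.2}$$

where the last term is non-random.

Construct a standard normal vector $\xi'$ by setting $\xi'(x)=\xi(x_1+\omega,x')$ when $x_1+\omega\le x_*$, and using fresh independent values elsewhere. Let $e'$ and $\lambda'$ be the error and multiplier for the data $f+\epsilon\xi'$.

The set $O=\{x_1<\omega\}\cup\{x_1>x_*\}$ lies in two of the slabs of Lemma 2.3(c), and $|O|\le2(1-x_*)$. The fresh values are independent of $Ue$. Consequently,

$$\epsilon E\langle\xi',Ue\rangle=\epsilon E\langle\xi,e\rangle-\Lambda(1_O),\qquad E\|Ue\|^2\le E\|e\|^2+2(1-x_*)a(x_*),$$

where $1_O$ also denotes multiplication by the indicator. Since $EQ(\xi',e')=EQ(\xi,e)$, it follows from (A.1) that

$$EQ(\xi',e')-EQ(\xi',Ue)\le o(\rho).$$

Apply (2.2) to the new data with $g=Ue$. By (A.2) and $E\lambda'\le C\rho$, we obtain $E\|e'-Ue\|^2=o(\rho)$.

The mean squared difference of two random variables is at least the squared difference of their means plus that of their standard deviations. Therefore

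$$\|\mu-U\mu\|^2+\|s-Us\|^2=o(\rho), \tag{A.3}$$

uniformly in $\omega$. On $G^\circ$ the operator $U$ is simply the shift by $\omega$, and the same argument applies to every coordinate.

The variance of a function over a cell is at most the sum of its average variances along the $d$ coordinate directions. Along one direction, for $m$ equally spaced values,

$$\sum_i(g_i-\bar g)^2=m^{-1}\sum_{i<k}(g_i-g_k)^2.$$

Grouping the pairs by their separation and using (A.3), we find

$$\|(\mu-\bar\mu)1_{G^\circ}\|^2+\|(s-\bar s)1_{G^\circ}\|^2=o(\rho).$$

Finally $\mu=-Er$, so on each cell

$$|\bar\mu|\le E|\langle r,1_B\rangle|/|B|\le2^dE\lambda/|B|\le\rho\,n^{o(1)}=o(\sqrt\rho).$$

This proves (5.4). □
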